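# A Short Proof of the Convergence and Privacy Guarantees of JoPEQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint privacy enhancement and quantization (JoPEQ), due to Lang, Sofer, Shaked, and Shlezinger, perturbs the model updates of federated learning and passes them through a dithered lattice quantizer. Its analysis culminates in an explicit $O(1/t)$ convergence bound, obtained through a chain of lemmas from earlier papers. We give a short, self-contained proof of this bound and of the noise and distortion theorems beneath it. The main step takes one line: the local gradient steps are contractions whose average fixes the optimum, so Jensen's inequality applies. The heterogeneity gap never enters, and the constants improve for two or more local steps. The published hypotheses are mutually inconsistent, so we work under a weaker, satisfiable version. There, the bound requires the correction of one misprinted exponent and the exclusion of one corner case. We show that both are necessary.

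## I. Introduction

In federated learning (FL), users train a shared model on data that stays on their devices, and a server averages their updates. The updates are costly to transmit and can reveal the data. JoPEQ [1] treats both problems together, by adding privacy preserving noise (PPN) before subtractive dithered lattice quantization. Lang *et al.* identify the law of the resulting error [1, Thms. III.1–III.2] and bound its effect on one aggregation [1, Thm. III.4]. They conclude that training still converges at rate $O(1/t)$ [1, Thm. III.5]. We take this last result as the main theorem and prove the whole chain.

The convergence proof in [1] imports its one-step inequality, two moment bounds, and its induction from UVeQFed [2], which follows Stich [3] and Li *et al.* [4]. Most of the work lies in [4, Lemma 1]. That lemma expands a square, converts inner products into function values, and then compares the local minima with the global one. Later analyses sharpen the dependence on heterogeneity and on the number of local steps [5], [6].

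Another line of work studies local training through the classical contractivity of gradient steps [7]. Closest to us are Malinovsky *et al.* [8], who treat averages of fixed deterministic contractions and obtain convergence to a neighborhood of the optimum. A stochastic analysis with constant step-size appears in [9].

Here we apply contractivity to a single step, comparing each user's iterate directly with the global optimum. This replaces [4, Lemma 1] by one application of Jensen's inequality. We keep the averaged iterate and the drift estimate of [3], [4]. For the quantizer we use a direct density computation, which goes back to Zamir and Feder [10] and appears in scalar form in [11, Lemma 5]. No lemma from these works is assumed.

Section II fixes the model and the statement to be proved. Section III gives the argument, the results, and a discussion, and Section IV concludes. The proofs are in the Appendix.

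We write $\|\cdot\|$ for the Euclidean norm, $|\mathcal P|$ for the volume of a set, and $\Phi_n$ for the characteristic function of a random vector $n$. Sums over $k$ run from $1$ to $K$.

## II. System Model and Preliminaries

### A. Federated Learning

User $k$ has an objective $F_k:\mathbb R^m\to\mathbb R$, the average of finitely many differentiable sample losses $F_k^i$. The goal is the minimizer $w^{\rm opt}$ of $F=\sum_k\alpha_kF_k$, where $\alpha_k\ge0$ and $\sum_k\alpha_k=1$.

Training starts from a fixed $w_0$. At each multiple $r$ of an integer $\tau\ge1$, the users receive the global model $w_r$. For $r\le t<r+\tau$, user $k$ computes

$$
w_t^k=w_r-\sum_{j=r}^{t-1}\eta_jg_j^k,\qquad g_t^k=\nabla F_k^{i_t^k}(w_t^k),
$$

with step-sizes $\eta_j>0$ and independent uniform sample indices $i_t^k$. Its update is $h^k=-\sum_{j=r}^{r+\tau-1}\eta_jg_j^k$. The server receives a distorted version $\tilde h^k$ and sets

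$$
w_{r+\tau}=w_r+\sum_k\alpha_k\tilde h^k .
$$

For every $t$ we put $w_t=\sum_k\alpha_kw_t^k$. This agrees with the global model at multiples of $\tau$.

### B. Quantization Preliminaries

Let $\mathcal L=G\mathbb Z^L$ with $G$ invertible. Let $Q$ map each point to its nearest lattice point, with ties broken consistently under lattice shifts. The translates of $\mathcal P_0=Q^{-1}(0)$ by $\mathcal L$ partition $\mathbb R^L$, and $\mathcal P_0=-\mathcal P_0$ up to a null set. As in the proofs of [1], there is no overloading, so $Q$ uses the full lattice.

JoPEQ splits an update $h$ into $M=\lceil m/L\rceil$ blocks $h_i\in\mathbb R^L$, padding with zeros if needed. Each scaled block $x=\zeta h_i$ is decoded as

$$
y=Q(x+n+d)-d,\qquad \tilde h_i=y/\zeta. \tag{1}
$$

The dither $d$ is uniform on $\mathcal P_0$ and known to the server, while the PPN $n$ is private. Both are drawn afresh and independently for every block, user, and round.

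For the distortion and convergence results we follow [1] and take $\zeta=\sqrt M/(3\|h\|)$, with $\tilde h=0$ when $h=0$. For these results the PPN may have any law with

$$
\mathbb E\,n=0,\qquad \sigma^2:=\mathbb E\|n-d\|^2<\infty. \tag{2}
$$

By Theorem 1 below, $\sigma^2$ is the variance of the overall mechanism, as in [1]. The convergence proof in [1] also takes this mechanism to be centered.

### C. Local Differential Privacy Preliminaries

A random map $x\mapsto y$ satisfies $\epsilon$-local differential privacy (LDP) on a set $\mathcal X$ if $\Pr(y\in S\mid x)\le e^\epsilon\Pr(y\in S\mid x')$ for all $x,x'\in\mathcal X$ and all measurable $S$. Two noise densities $f$ are considered in [1].

- **Laplace** [12]: $f(e)\propto\exp(-\epsilon\|e\|_1/2)$, for $\mathcal X$ of $\ell_1$-diameter at most $2$.
- **Multivariate $t$** [13]: $f(e)\propto(\nu+\|\Sigma^{-1/2}(e-\mu)\|^2)^{-(\nu+L)/2}$. Here $e^\epsilon\ge(c^2/\nu)^{(\nu+L)/2}$, where $c=\frac12(\Delta+\sqrt{\Delta^2+4\nu})$ and $\Delta$ is the diameter of $\Sigma^{-1/2}\mathcal X$.

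We denote the characteristic function of $f$ by $\Psi$.

### D. Problem Formulation

We keep the assumption labels of [1]. Its assumption AS1, on how the datasets are generated, is not needed.

- **AS2.** $\mathbb E\|g_t^k\|^2\le\xi_k^2$ for all $t$ and $k$.
- **AS3–AS4.** There are $0<\rho_c\le\rho_s$ such that, for all $k,x,y$,

$$
\tfrac{\rho_c}2\|y-x\|^2\le F_k(y)-F_k(x)-\nabla F_k(x)^T(y-x)\le\tfrac{\rho_s}2\|y-x\|^2 .
$$

The step-size in [1] is

$$
\eta_t=\frac{\tau}{\rho_c(t+\varphi)},\qquad \varphi=\tau\max\Big(1,\frac{4\rho_s}{\rho_c}\Big)\ge4\tau. \tag{3}
$$

Put $A=\sum_k\alpha_k^2\xi_k^2$ and $B=\sum_k\alpha_k\xi_k^2$. Let $\psi=F(w^{\rm opt})-\sum_k\alpha_k\min F_k\ge0$ be the heterogeneity gap, and set

$$
b=(1+36\tau^2\sigma^2)A+6\rho_s\psi+8(\tau-1)^2B .
$$

Our target is the bound of [1, Thm. III.5]:

$$
\mathbb E F(w_t)-F(w^{\rm opt})\le\frac{\rho_s}{2(t+\varphi)}\max\Big(\frac{\rho_c^2+\tau^2b}{\tau\rho_c^2},\ \varphi\|w_0-w^{\rm opt}\|^2\Big). \tag{4}
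$$

This formulation differs from the printed one in two places.

First, [1] requires the gradient bound at every $w\in\mathbb R^m$. That contradicts strong convexity, which gives $\|\nabla F_k(w)\|\ge\rho_c\|w-\arg\min F_k\|$; see [14]. Read literally, the printed theorem is therefore vacuously true. Our AS2 is the weaker requirement along the iterates, as in [4]. It holds for some finite $\xi_k$ whenever the sample gradients are Lipschitz (Appendix E).

Second, [1] prints $\tau\rho_c$ for the denominator $\tau\rho_c^2$. Its derivation substitutes $\beta=\tau/\rho_c$ into $(1+\beta^2b)/(\beta\rho_c)$, which gives the expression in (4). For $\rho_c\ge1$, (4) implies the printed inequality. For small $\rho_c$, the printed inequality can fail under our AS2 (Appendix E).

## III. JoPEQ as a Perturbed Contraction

### A. The Contraction Step

Fix $0<\eta\le1/(4\rho_s)$, and let $T_k(w)=w-\eta\nabla F_k(w)$ and $q=1-\eta\rho_c$. We need one standard fact [7], reproved in Appendix A.

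**Lemma 1.** *Under AS3–AS4, $\|T_k(x)-T_k(y)\|\le q\|x-y\|$ for all $x,y$.*

An individual $T_k$ need not fix $w^{\rm opt}$. Their weighted average does, because $\nabla F(w^{\rm opt})=0$. Hence, for arbitrary points $w^1,\dots,w^K$, Jensen's inequality gives

$$
\Big\|\sum_k\alpha_kT_k(w^k)-w^{\rm opt}\Big\|^2
=\Big\|\sum_k\alpha_k\big(T_k(w^k)-T_k(w^{\rm opt})\big)\Big\|^2
\le q^2\sum_k\alpha_k\|w^k-w^{\rm opt}\|^2. \tag{5}
$$

This is the whole optimization argument. What remains is to add the variances of the sampling and quantization errors and to solve a scalar recursion.

### B. Analysis

#### 1) Privacy

Let $\Phi_0(\omega)=|\mathcal P_0|^{-1}\int_{\mathcal P_0}\cos(\omega^Te)\,de$. By symmetry, this is the characteristic function of both $d$ and $-d$.

**Theorem 1.** *For any PPN, the scaled errors $\zeta(\tilde h_i-h_i)$ of a round are i.i.d. over blocks and users, independent of the updates and of the past, and distributed as $n-d$. In particular, if $\Phi_n\Phi_0=\Psi$, they have the Laplace or $t$ density $f$.*

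*Proof:* See Appendix B.

The last sentence is [1, Thms. III.1–III.2]. The factor $\zeta$ is present in the proofs of those theorems, though omitted from their statements.

**Corollary 1.** *Fix $\zeta$. If $n-d$ has density $f$, or if $n$ itself has density $f$, then the block map $x\mapsto y$ in (1) is $\epsilon$-LDP on $\mathcal X$. This remains true when the dither and the transmitted lattice point are also revealed.*

*Proof:* See Appendix B.

#### 2) Weights Distortion

Let $z=\sum_k\alpha_k(\tilde h^k-h^k)$ be the aggregation error of the round that starts at time $r$. The next result contains [1, Thm. III.4].

**Theorem 2.** *Under (2) and AS2, $z$ has mean zero conditionally on everything that precedes the encoding, and*

$$
\mathbb E\|z\|^2\le9\sigma^2A\Big(\sum_{j=r}^{r+\tau-1}\eta_j\Big)^2\le9\tau\sigma^2A\sum_{j=r}^{r+\tau-1}\eta_j^2. \tag{6}
$$

*Proof:* See Appendix C.

#### 3) Federated Learning Convergence

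Define

$$
b_0=\big(1+9(2\tau-1)^2\sigma^2\big)A+4(\tau-1)^2B,\qquad
\theta=\frac{7\tau}4-1+\frac1{4\tau+1}.
$$

**Theorem 3.** *Assume (2), (3), and AS2–AS4. For all integers $\tau\ge1$ and $t\ge0$,*

$$
\mathbb E F(w_t)-F(w^{\rm opt})\le\frac{\rho_s}{2(t+\varphi)}\max\Big(\frac{\tau^2b_0}{\theta\rho_c^2},\ \varphi\|w_0-w^{\rm opt}\|^2\Big). \tag{7}
$$

*In particular, (4) holds whenever $\tau\ge2$ or $\sigma^2\ge1/504$. Otherwise, it holds with $b$ replaced by $20b/19$.*

*Proof:* See Appendix D.

The threshold is exact: for $\tau=1$ and every $0<\sigma^2<1/504$, Appendix E gives a counterexample to (4). Theorem 3 thus proves (4) for precisely those pairs $(\tau,\sigma^2)$ for which it is true. The Laplace mechanism has $\sigma^2=8L/\epsilon^2$, so the exception does not arise for any $\epsilon\le63$.

### C. Discussion

**What is simplified.** Inequality (5) needs no local minima, no heterogeneity gap, and no splitting of cross terms. The optimality gap enters only once, when the final distance bound is converted into (7). A single triangle inequality controls both the drift of the users and the size of the updates.

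The shorter argument also yields the factor $(1-\eta_t\rho_c)^2$, where the recursion in [1] has $1-\eta_t\rho_c$. The square matters. For $\tau=1$ and $s=t+\varphi$, that recursion for the mean squared error $\delta_t$ reads

$$
s\delta_{t+1}\le(s-1)\delta_t+\frac{b}{\rho_c^2s},
$$

which by itself gives only $O(\log t/t)$. We have not sought the best dependence on $\tau$; for finer drift terms without quantization, see [6].

**Which noise can be used.** The hypothesis $\Phi_n=\Psi/\Phi_0$ of [1, Thms. III.1–III.2] cannot be met exactly. Take $\omega=2\pi G^{-T}(1,0,\dots,0)^T$. The function $\cos(\omega^Te)$ is $\mathcal L$-periodic, so its average over $\mathcal P_0$ equals its average over $G[0,1)^L$, which is zero. Thus $\Phi_0$ passes continuously from $1$ to $0$ on the segment from the origin to $\omega$. The Laplace and $t$ characteristic functions have no zeros, so $\Psi/\Phi_0$ is unbounded and is not a characteristic function.

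For this reason we stated Theorems 1–3 for general PPN. For example, drawing $n$ from a centered $f$, with $\nu>2$ in the $t$ case, satisfies both (2) and Corollary 1. An exactly Laplace error can be obtained by also randomizing the lattice scale [11].

The privacy statement, like the argument in [1], concerns one block with a fixed scale. We neither use nor assert the claim of privacy with vanishing PPN in [1, Thm. III.3]; see [11, Remark 1].

## IV. Conclusions

The convergence bound for JoPEQ follows from Jensen's inequality for the local gradient steps, a sum of variances, and a scalar induction. The quantizer enters only through the identity in law $y-x\sim n-d$. The proof covers every centered PPN of finite variance and needs no measure of heterogeneity beyond the gradient bound.

## Appendix

### A. Proof of Lemma 1

The map $T_k$ is the gradient of $U(w)=\frac12\|w\|^2-\eta F_k(w)$. By AS3–AS4 and $\eta\rho_s\le1/4$, we have $q>0$ and

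$$
0\le D(y,x):=U(y)-U(x)-T_k(x)^T(y-x)\le\tfrac q2\|y-x\|^2 .
$$

Put $p=T_k(x)-T_k(y)$ and $y'=y+p/q$. Then

$$
0\le D(y',x)=D(y',y)+D(y,x)-\frac{\|p\|^2}{q}\le\frac q2\|y-x\|^2-\frac{\|p\|^2}{2q}.\qquad\blacksquare
$$

### B. Proof of Theorem 1 and Corollary 1

Fix $x$. Every $y\in\mathbb R^L$ is uniquely $\ell-d$ with $\ell\in\mathcal L$ and $d\in\mathcal P_0$. Given this dither, the quantizer outputs $\ell$ exactly when $n\in y-x+\mathcal P_0$. The error $y-x$ therefore has density

$$
p(e)=\frac{\Pr(n\in e+\mathcal P_0)}{|\mathcal P_0|}.
$$

This is the density of $n-d$, and it does not depend on $x$. Now condition on the past and on all updates. Distinct blocks use independent pairs $(n,d)$, so their errors are conditionally i.i.d. with this fixed law. Its characteristic function is $\Phi_n\Phi_0$. This proves Theorem 1. $\blacksquare$

For the corollary, we first check that $f(y-x)\le e^\epsilon f(y-x')$ for all $y$ and all $x,x'\in\mathcal X$. In the Laplace case this is the triangle inequality. In the $t$ case, put $u=\|\Sigma^{-1/2}(y-x-\mu)\|$. The corresponding norm for $x'$ is at most $u+\Delta$. Since $c(c-\Delta)=\nu$,

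$$
c(\nu+u^2)-(c-\Delta)\big(\nu+(u+\Delta)^2\big)=\Delta(u-c+\Delta)^2\ge0 .
$$

Hence $(\nu+(u+\Delta)^2)/(\nu+u^2)\le c/(c-\Delta)=c^2/\nu$, as required.

Under the two hypotheses of the corollary, $p(e)$ equals $f(e)$ or $\mathbb Ef(e+d)$, respectively. In both cases $p$ inherits the ratio bound, which gives $\epsilon$-LDP. Finally, $y$ determines $(\ell,d)$, so revealing this pair adds nothing. $\blacksquare$

### C. Proof of Theorem 2

For any finite set $J$ of times, AS2 and the triangle inequality in $L^2$ give

$$
\mathbb E\Big\|\sum_{j\in J}\eta_jg_j^k\Big\|^2\le\xi_k^2\Big(\sum_{j\in J}\eta_j\Big)^2. \tag{8}
$$

Condition on everything that precedes the encoding. By Theorem 1 and (2), the vectors $\tilde h^k-h^k$ are independent and centered. Their second moments are at most $(9\|h^k\|^2/M)\cdot M\sigma^2$. Thus $z$ is conditionally centered, and

$$
\mathbb E\|z\|^2\le9\sigma^2\sum_k\alpha_k^2\,\mathbb E\|h^k\|^2 .
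$$

Now (8) gives the first inequality in (6), and Cauchy–Schwarz gives the second. $\blacksquare$

### D. Proof of Theorem 3

*1) One step.* Let $\delta_t=\mathbb E\|w_t-w^{\rm opt}\|^2$. Fix $t$, let $r=\tau\lfloor t/\tau\rfloor$, and define $T_k$ and $q$ with $\eta=\eta_t$. By (3), $\eta_t\le1/(4\rho_s)$, and $\eta_j\le2\eta_t$ for $r\le j\le t$.

Let $z_t$ be the aggregation error if $t+1=r+\tau$, and zero otherwise. In both cases,

$$
w_{t+1}-w^{\rm opt}
=\underbrace{\sum_k\alpha_kT_k(w_t^k)-w^{\rm opt}}_{u}
\;-\;\eta_t\underbrace{\sum_k\alpha_k\big(g_t^k-\nabla F_k(w_t^k)\big)}_{v}\;+\;z_t .
$$

Given the history before step $t$, the vector $u$ is fixed, and the summands of $v$ are independent and centered. Given also the samples of step $t$, the vector $z_t$ is centered. The three terms are therefore orthogonal in $L^2$. By AS2 and (6),

$$
\mathbb E\|v\|^2\le A,\qquad \mathbb E\|z_t\|^2\le9\sigma^2A(2\tau-1)^2\eta_t^2 .
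$$

Since $w_t$ is the weighted mean of the $w_t^k$, it minimizes their weighted mean squared distance to a point. Hence

$$
\begin{aligned}
\sum_k\alpha_k\|w_t^k-w^{\rm opt}\|^2
&=\|w_t-w^{\rm opt}\|^2+\sum_k\alpha_k\|w_t^k-w_t\|^2\\
&\le\|w_t-w^{\rm opt}\|^2+\sum_k\alpha_k\|w_t^k-w_r\|^2 .
\end{aligned}
$$

By (8), $\mathbb E\|w_t^k-w_r\|^2\le4(\tau-1)^2\eta_t^2\xi_k^2$. So (5) and $q\le1$ give $\mathbb E\|u\|^2\le q^2\delta_t+4(\tau-1)^2\eta_t^2B$. Adding the three second moments, we obtain

$$
\delta_{t+1}\le(1-\eta_t\rho_c)^2\delta_t+\eta_t^2b_0. \tag{9}
$$

*2) Induction.* Let $\lambda$ be the maximum in (7). We claim that $\delta_t\le\lambda/(t+\varphi)$. This holds at $t=0$. For $s=t+\varphi\ge4\tau$,

$$
\frac{s^2}{s+1}-\frac{(s-\tau)^2}{s}=2\tau-1-\frac{\tau^2}{s}+\frac1{s+1}\ge\theta,
$$

because the middle expression increases with $s$ and equals $\theta$ at $s=4\tau$. Also, $\eta_t\rho_c=\tau/s$ and $\eta_t^2b_0\le\theta\lambda/s^2$. If $\delta_t\le\lambda/s$, then (9) yields

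$$
\delta_{t+1}\le\frac{\lambda}{s^2}\Big(\frac{(s-\tau)^2}{s}+\theta\Big)\le\frac{\lambda}{s+1}.
$$

This proves the claim. Smoothness gives $\mathbb EF(w_t)-F(w^{\rm opt})\le\rho_s\delta_t/2$, and (7) follows.

To deduce (4), it suffices that $\tau b_0/\theta\le b$. We always have $b_0\le b$, and $\theta\ge\tau$ when $\tau\ge2$. When $\tau=1$,

$$
\frac{b_0}{\theta}=\frac{20}{19}(1+9\sigma^2)A .
$$

This is always at most $20b/19$. If $\sigma^2\ge1/504$, it is at most $(1+36\sigma^2)A\le b$. $\blacksquare$

### E. Remarks on the Statement

This subsection is not used in the proofs above.

*1) AS2 is satisfiable.* Assume (2), (3), AS3–AS4, and Lipschitz sample gradients. Then all second moments are finite, by induction on $t$, and for some constant $C$,

$$
\mathbb E\|g_t^k\|^2\le C\big(1+\mathbb E\|w_t^k-w^{\rm opt}\|^2\big).
$$

Let $S_t=\max_{j\le t,\,k}\mathbb E\|g_j^k\|^2$. The bounds in Appendix D on $\delta_r$ and $\mathbb E\|w_t^k-w_r\|^2$ use only gradients before time $t$. They therefore apply with $\xi_k^2=S_{t-1}$. For $t\ge1$ they give

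$$
\mathbb E\|w_t^k-w^{\rm opt}\|^2\le C'(1+S_{t-1})/t,
$$

with $C'$ independent of $t$. For $t\ge2CC'$ it follows that $S_t\le\max(S_{t-1},2C+1)$. Thus $S_t$ is bounded.

*2) The exponent of $\rho_c$.* Take $m=L=1$ and $\alpha_k=1/K$. Give every user the two losses $\frac12(w\pm a)^2$, where $a>0$. Then $\rho_s=\rho_c=1$, $\psi=0$, and $w^{\rm opt}=0$. With $w_0=0$, the expected optimality gap after the first round is positive.

Multiply all losses by $\gamma>0$. The iterates do not change, while $\rho_s$, $\rho_c$, $\xi_k$, and the optimality gap are multiplied by $\gamma$. The right side of (4) with the printed denominator $\tau\rho_c$ is multiplied by $\gamma^2$. That version therefore fails for small $\gamma$.

*3) The threshold $1/504$.* In the same unscaled example, let $\tau=1$ and $0<\sigma^2<1/504$. Set $\xi_k=K$, so that $b=(1+36\sigma^2)K$. Choose $w_0^2=b/4$ and $a^2=K^2-b/4$. Here $\eta_t=1/(t+4)$ and $\mathbb E|g_t^k|^2=\delta_t+a^2$. The orthogonal decomposition of Appendix D gives exactly

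$$
\delta_{t+1}=(1-\eta_t)^2\delta_t+\frac{\eta_t^2}{K}\big(a^2+9\sigma^2(\delta_t+a^2)\big).
$$

If $\delta_t\le\delta_0=b/4$, then $\delta_{t+1}\le\big((1-\eta_t)^2+4\eta_t^2\big)\delta_0\le\delta_0$. Hence AS2 holds with $\xi_k=K$.

At $t=1$, inequality (4) asserts that $5\delta_1-b\le1$. The recursion gives

$$
5\delta_1-b=\frac{(1-504\sigma^2)K-5(1+36\sigma^2)}{64},
$$

which exceeds $1$ for large $K$.
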